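# Saturated priority queues with correlated traffic: the scaling law α = 2 − H

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority queues are a standard explanation of the power-law waiting times, $P_{\rm w}(\tau)\sim\tau^{-\alpha}$, seen in human activity. The exponent has been derived model by model for tasks that arrive independently in time, whereas real traffic is correlated. We study a highest-priority-first queue with independent uniform priorities in which tasks arrive at least as fast as they can be executed. Arrivals and execution opportunities may be any stationary processes with finite, nonrandom long-run rates, so bursts, long memory and feedback are allowed. We give an exact min–max formula for the waiting-time distribution of executed tasks. We prove that its exponent, read from the cumulative tail, equals $\alpha\in[1,2)$ if and only if the net input has Hurst exponent $H=2-\alpha$. Under a functional limit theorem and two mild bounds we also obtain the amplitude. For strictly overloaded queues whose traffic is independent of the priorities, the possible exponents fill exactly the interval $[1,3/2]$, whose ends are the two classical values. Finally, we treat stationary networks of Poissonian agents with symmetric contacts and spectral dimension $0<d_s<2$. There $\alpha=2-d_s/4$ for a single bottleneck agent, and $\alpha=1+d_s/4$ for a saturated observer of one agent.

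## I. Introduction

Time-stamped records of emails, letters and trades show that people deal with some tasks at once and leave others for a very long time. The waiting time $\tau$ is often reported to follow a power law $P_{\rm w}(\tau)\sim\tau^{-\alpha}$, with $\alpha$ near $1$ or $3/2$ [1,2]. Barabási attributed this to prioritization. A list of fixed length gives $\alpha=1$, and Cobham's queue [3], whose length fluctuates, gives $\alpha=3/2$.

Let tasks arrive at mean rate $\lambda$ and be executed at mean rate at most $\mu$. We call the queue *saturated* if $\lambda\ge\mu$. The following is known for queues of fluctuating length.

(i) If tasks arrive singly and independently, the saturated queue has $\alpha=3/2$ [4].

(ii) Masuda, Kim and Kahng (MKK) considered independent batches with size distribution $\propto n^{-\gamma}$. For the saturated queue they found $\alpha=(2\gamma-3)/(\gamma-1)$ when $2<\gamma\le3$, and $\alpha=3/2$ when $\gamma>3$ [5].

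(iii) Transform methods also give the tails for unsaturated queues with independent input [5–7].

(iv) For Poisson input, the list near the lowest priority that is still served is described by the convex hull of a Brownian motion [8].

These results use independence in time to reduce the queue to a random walk. MKK suggested two origins for the bursts in their data, namely self-similar network traffic and correspondence among many people. Both kinds of traffic have long memory [9,10], so the reduction fails for them. Interacting lists of fixed length have been studied by scaling arguments and simulation, and their exponents vary from model to model [11,12]. This leaves open which property of the traffic determines $\alpha$.

In this paper we answer that question for saturated queues with stationary traffic of finite rate and independent uniform priorities. The answer is $\alpha=2-H$, where $H$ is the Hurst exponent of the net input, defined in Sec. II. It follows from an inequality with absolute constants that holds at every time and requires no mixing, Markov property or second moment. We then use it to determine $\alpha$ in a class of networks where the correlations are produced by the agents themselves.

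The closest general result that we know concerns persistence. A centered process with stationary increments stays on one side of a fixed level until time $t$ with probability about $t^{H-1}$, under suitable hypotheses [13,14]. A priority queue involves a continuum of levels, each with its own drift and its own accumulated backlog, and our main task is to control all of them together. We use Loynes's construction of the steady state [15]. Lemma 2 is patterned on Hopf's maximal ergodic lemma, and the convex geometry behind our amplitude appeared for Poisson input in Ref. [8].

## II. Model

Time is continuous. Tasks arrive singly or in ordered batches, and each has a priority in $[0,1]$. There are also execution opportunities, which we call *slots*. At each slot the waiting task of highest priority is executed, and a slot that finds the list empty is wasted. Several slots may occur at one instant, and arrivals precede slots at the same instant. A discrete-time model is included by shifting its time lattice by a uniform random amount.

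Let $A_x(s)$ be the number of tasks of priority at least $x$ that arrive in $(0,s]$, and let $S(s)$ be the number of slots in $(0,s]$. For $s<0$ these symbols denote minus the counts in $(s,0]$. Write $A=A_0$. We assume the following throughout.

**(A1)** The joint law of arrivals, priorities and slots is invariant under time shifts. Almost surely $A(t)/t\to\lambda$ and $S(t)/t\to\mu$, where $0<\mu\le\lambda<\infty$ are constants.

**(A2)** The priorities of the tasks arriving after time $0$, listed in order of arrival, are independent and uniform on $[0,1]$.

Assumption (A2) holds whenever each priority is drawn independently of everything that happened before. Later arrivals and slots may depend on it, so feedback is allowed. Some statements also use a weak bound on silent periods.

**(A3)** For some $\delta>0$, $\mathbb P(A(t)<\delta t)=O(t^{-\delta})$.

Put $x_c=1-\mu/\lambda$. In the steady state, which is constructed in Sec. III, exactly the tasks of priority above $x_c$ are executed. Let $W$ be the waiting time of a typical executed task. That is, $\mu\mathbb P(W>\tau)$ is the mean number of tasks executed per unit time that have waited longer than $\tau$. We say that the waiting time has *exponent* $\alpha$ if
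$$\mathbb P(W>\tau)=\tau^{1-\alpha+o(1)}\qquad(\tau\to\infty).$$
The law of $W$ is determined by the function
$$\bar N(t)=\mu\,\mathbb E\min(W,t)=\mu\int_0^t\mathbb P(W>\tau)\,d\tau. \tag{1}$$

Define $X_x=A_x-S$. The *net input* is $X=X_{x_c}$, and it has mean zero. Its fluctuations are measured by
$$M(t)=\mathbb E\max_{0\le s\le t}[-X(s)],\qquad R(t)=\max_{0\le s\le t}|X(s)|. \tag{2}$$
The function $M$ is a one-sided version of Hurst's range. We say that the net input has *Hurst exponent* $H$ if $M(t)=t^{H+o(1)}$.

We write $\|\cdot\|_p$ for the $L^p$ norm and $c,C$ for positive constants that may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$ for large $t$.

**Theorem 1.** Under (A1) and (A2), for every $t>0$,
$$\bar N(t)=\mathbb E\ \min_{x_c<x\le1}\ \max_{-\infty<s\le t}\,[S(s)-A_x(s)]. \tag{3}$$

**Theorem 2.** Assume (A1) and (A2).

(i) For every $t>0$,
$$M(t)\le\bar N(t)\le[M(t)+1]\left[4+2\log_2^+\frac{\mu t}{M(t)+1}\right]. \tag{4}$$

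(ii) If (A3) holds and $1<p<\infty$, then $\bar N(t)\le C\,[1+\|R(t)\|_p]$ for all $t\ge1$.

(iii) Assume (A3), and let $b$ be regularly varying with index $H\in(0,1)$. Suppose that $\|R(t)\|_p=O(b(t))$ for some $p>1$. Suppose also that $s\mapsto X(ts)/b(t)$ converges in law on compact intervals, in the Skorokhod $J_1$ or $M_1$ topology, to a process $Z$ with $\mathbb P(Z(1)\ne0)>0$. Then
$$\lim_{\tau\to\infty}\frac{\mu\tau}{b(\tau)}\,\mathbb P(W>\tau)=H\kappa,\qquad \kappa=\mathbb E\,\inf_{\theta>0}\ \sup_{s\le1}\,[\theta s-Z(s)]\in(0,\infty). \tag{5}$$

**Corollary 1.** Assume (A1) and (A2), and let $0<H\le1$. The net input has Hurst exponent $H$ if and only if the waiting time has exponent $\alpha=2-H$.

Table I lists the exponents derived from these results in Secs. VI and VII.

**Table I.** Exponents of saturated queues.

| Traffic | $H$ | $\alpha$ |
|---|---|---|
| Independent batches, $2<\gamma<3$ (MKK) | $1/(\gamma-1)$ | $(2\gamma-3)/(\gamma-1)$ |
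| Clipped Gaussian arrivals, correlations $n^{-\nu}$, $0<\nu<1$ | $1-\nu/2$ | $1+\nu/2$ |
| Clipped Gaussian arrivals, correlations $1/\ln n$ | $1$ | $1$ |
| Observer of a network, $0<d_s<2$ | $1-d_s/4$ | $1+d_s/4$ |
| Bottleneck of a network, $0<d_s<2$ | $d_s/4$ | $2-d_s/4$ |
| Observer or bottleneck, $d_s\ge2$ | $1/2$ | $3/2$ |

## III. The queue length and the backlog

By (A1) and (A2), $A_x(t)/t\to\lambda(1-x)$ almost surely. The ergodic theorem then gives the same limit as $t\to-\infty$, and $\mathbb EA_x(t)=\lambda(1-x)t$.

Start from an empty list at time $-T$. The tasks of priority at least $x$ are unaffected by the others. We call them the *$x$-queue*. Its length at time $r$ is $\max_{-T\le s\le r}[X_x(r)-X_x(s)]$.

For $x>x_c$ we have $X_x(s)\to\mp\infty$ as $s\to\pm\infty$. Hence there are arbitrarily early and arbitrarily late times at which $X_x$ equals its minimum over the whole past. At such a time the $x$-queue is empty, whatever the earlier starting time was. As $T\to\infty$, the execution time of every task above $x_c$ therefore settles to a finite value. This defines the steady state, in which the length of the $x$-queue at time $0$ is
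$$Q_x=\max_{s\le0}[-X_x(s)]. \tag{6}$$

Because it empties at arbitrarily late times, the $x$-queue uses slots at rate $\lambda(1-x)$. This rate tends to $\mu$ as $x\downarrow x_c$, so almost surely every slot executes a task above $x_c$.

A list started empty at time $0$ eventually has the same $x$-queue as the steady state, and its other executions have rate at most $\lambda(x-x_c)$. For ergodic input, the histogram of its waiting times therefore converges to the law of $W$.

Call a task *old* if it arrived by time $0$, and *new* otherwise. Let $N(t)$ be the number of old tasks executed in $(0,t]$. A task executed at time $s>0$ is old exactly when it has waited at least $s$. Stationarity gives a form of Little's law,
$$\mathbb EN(t)=\mu\int_0^t\mathbb P(W\ge s)\,ds=\bar N(t). \tag{7}$$
We compare $N(t)$ with $Q_x$ and with
$$D_x(t)=\max_{0\le s\le t}[-X_x(s)].$$
Write $D=D_{x_c}(t)$, so that $\mathbb ED=M(t)$.

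The next lemma is deterministic. The main text needs only $L=1$, and Appendix A uses general $L$.

**Lemma 1.** Suppose that each slot executes one of the $L$ highest waiting tasks and is wasted only if the list is empty. Let $Q_x$ be the number of tasks of priority at least $x$ waiting at time $0$.

(a) If every slot in $(0,t]$ executes a task of priority at least $x$, then $D_x(t)\le N(t)\le Q_x$.

(b) Otherwise, $Q_x-(L-1)\le N(t)\le D_x(t)+L-1$.

*Proof.* (a) Each slot in $(0,s]$ takes an old task or one of the $A_x(s)$ new ones. Thus $S(s)\le N(t)+A_x(s)$ for $s\le t$, which is the first inequality. The old tasks executed are among the $Q_x$ tasks, which is the second.

(b) Consider the last slot in $(0,t]$ that is wasted or takes a task below $x$, and let $s$ be its time. At this slot at most $L-1$ tasks of priority at least $x$ are waiting. This proves the first inequality.

Now consider the $N(t)$ old tasks together with the $A_x(s)$ new ones. By the choice of the slot, any of them that is still waiting after it has priority at least $x$. So all but at most $L-1$ of them have been executed, and $S(s)\ge N(t)+A_x(s)-(L-1)$. ∎

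For $L=1$ we obtain, for every $x>x_c$,
$$\min\{Q_x,D_x(t)\}\le N(t)\le\max\{Q_x,D_x(t)\},\qquad N(t)\ge D. \tag{8}$$
The last inequality is part (a) at $x=x_c$.

*Proof of Theorem 1.* The inner maximum in Eq. (3) is $\max\{Q_x,D_x(t)\}$, which is at least $N(t)$. Let $x$ be the lowest priority executed in $(0,t]$. Then case (a) applies, and every old task of priority at least $x$ is executed in $(0,t]$. Hence
$$D_x(t)\le N(t)=Q_x. \tag{9}$$
If $(0,t]$ contains no slot, take $x=1$, for which all three quantities vanish. The min–max therefore equals $N(t)$, and Eq. (7) completes the proof. ∎

## IV. Long busy periods

Fix $t$ and $0<\epsilon\le1-x_c$, and put $x=x_c+\epsilon$. Let
$$B_\epsilon=B_\epsilon(t)=A_{x_c}(t)-A_x(t)$$
be the number of arrivals with priority in the band $[x_c,x)$. Then $\mathbb EB_\epsilon=\lambda\epsilon t$ and $D_x(t)\le D+B_\epsilon$.

Let $\chi_\epsilon$ be the indicator of the event that every slot in $(0,t]$ is used by the $x$-queue. On this event the band receives no service. The following bound on the number of tasks blocked in this way does not depend on the width of the band.

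**Lemma 2.** For $1<p<\infty$,
$$\mathbb E[B_\epsilon\chi_\epsilon]\le M(t), \tag{10}$$
$$\mathbb E[B_\epsilon\chi_\epsilon]\le3\|R(t)\|_p\,(\mathbb E\chi_\epsilon)^{1-1/p}. \tag{11}$$

*Proof.* Let $I$ be the number of slots in $(0,t]$ that are not used by the $x$-queue. By Sec. III,
$$\mathbb EI=[\mu-\lambda(1-x)]t=\mathbb EB_\epsilon.$$
If $\chi_\epsilon=1$, then $I=0$. Otherwise let $s$ be the time of the last such slot. The $x$-queue is empty at that time, so $S(s)\ge I+A_x(s)$, and hence $I\le D_x(t)\le D+B_\epsilon$. Therefore
$$\mathbb EB_\epsilon=\mathbb EI\le M(t)+\mathbb E[B_\epsilon(1-\chi_\epsilon)],$$
which is Eq. (10).

For Eq. (11), let $B^{(j)},\chi^{(j)},R^{(j)}$ be the same quantities for the window $(jt,(j+1)t]$. Let $q_j$ be the length of the $x$-queue at time $jt$. If $\chi^{(j)}=1$, then $q_{j+1}-q_j$ is the increment of $X_x$ over the window, so
$$B^{(j)}\le R^{(j)}+q_j-q_{j+1}.$$
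If $\chi^{(j-1)}=0$, let $s$ be the time of the last slot in window $j-1$ that is not used by the $x$-queue. Then
$$q_j=X_x(jt)-X_x(s)\le X(jt)-X(s)\le2R^{(j-1)}.$$
Together these give
$$B^{(j)}\chi^{(j)}\le[R^{(j)}+2R^{(j-1)}]\chi^{(j)}+q_j\chi^{(j-1)}-q_{j+1}\chi^{(j)}.$$
Average over $0\le j<n$. The last two terms telescope and contribute at most $q_0/n\to0$. Apply the ergodic theorem to the remaining terms, which are integrable, and take expectations. Hölder's inequality then gives Eq. (11). ∎

Equation (10) and Markov's inequality imply, for every $y>0$,
$$\mathbb E\chi_\epsilon\le\mathbb P(B_\epsilon<y)+M(t)/y. \tag{12}$$

## V. The waiting-time distribution

We prove Theorem 2 by summing over dyadic bands of priority. Let $m\ge1$ be a scale, to be chosen in each case. If $\mu t\le m$, then $\bar N(t)\le m$ by Eq. (1), and the upper bounds are immediate. Otherwise let $n$ be the least integer with $2^{-n}\mu t\le m$. For $0\le k\le n$ put
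$$\epsilon_k=2^{k-n}\mu/\lambda,\qquad B_k=B_{\epsilon_k},\qquad\chi_k=\chi_{\epsilon_k}.$$
Then $2^{k-1}m<\mathbb EB_k\le2^km$ and $n<1+\log_2(\mu t/m)$.

For $k<n$, go through all tasks arriving after time $0$. Add $1$ for each priority in $[x_c+\epsilon_k,x_c+2\epsilon_k)$, and subtract $2$ for each priority in $[x_c,x_c+\epsilon_k)$. Let $\xi_k\ge0$ be the all-time maximum of this sum. Whatever the traffic does,
$$B_{k+1}-B_k\le2B_k+\xi_k.$$
By (A2), the nonzero steps are independent and equal $+1$ or $-2$ with probability $1/2$ each. Thus $\mathbb P(\xi_k\ge j)=z^j$, where $z=(\sqrt5-1)/2$ is the root of $2z=1+z^3$ in $(0,1)$. In particular $\mathbb E\xi_k<2$.

Fix $0\le\ell\le n$, and let $k^*$ be the first index in $\{\ell,\dots,n\}$ with $\chi_{k^*}=0$. Lemma 1(b) gives $N(t)\le D+B_{k^*}$. If there is no such index, then $(0,t]$ contains no slot, because $x_c+\epsilon_n=1$, and so $N(t)=0$. In both cases
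$$N(t)\le D+B_\ell+\Gamma_\ell,\qquad\Gamma_\ell=\sum_{k=\ell}^{n-1}(2B_k+\xi_k)\chi_k. \tag{13}$$

**Case (i): general traffic.** The lower bound follows from Eq. (8). For the upper bound take $m=M(t)+1$ and $\ell=0$. Equations (10) and (13) give
$$\bar N(t)\le M(t)+m+n[2M(t)+2]\le m(2+2n),$$
which implies Eq. (4). ∎

*Proof of Corollary 1.* By Eq. (4), $M(t)=t^{H+o(1)}$ is equivalent to $\bar N(t)=t^{H+o(1)}$. The latter follows from $\mathbb P(W>\tau)=\tau^{H-1+o(1)}$ by integration. Conversely, the tail is monotone, so for every $a>1$
$$\frac{\bar N(\tau^a)-\bar N(\tau)}{\tau^a}\le\mu\mathbb P(W>\tau)\le\frac{\bar N(\tau)}{\tau}.$$
Since $H>0$, the left side is $\tau^{a(H-1)+o(1)}$. The right side is $\tau^{H-1+o(1)}$. Let $a\downarrow1$. ∎

The logarithm in Eq. (4) cannot be removed. To see this, let $T>2$ and $\mu$ be integers. Take evenly spaced slots of rate $\mu$, evenly spaced single arrivals of rate $\mu(1-1/T)$, and a batch of $\mu$ tasks every $T$ time units, with a uniform random phase. Then $x_c=0$, and $1/(2T)\le M(1)/\mu\le2/T$ for large $\mu$.

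If the latest batch came at time $-r$ with $r\le T/2$, put $x=1/(4+2r)$. As $\mu\to\infty$, the law of large numbers gives
$$Q_x/\mu\ge1-r/T-x(1+r)-o(1)\ge x-o(1),\qquad D_x(1)/\mu\ge x-o(1).$$
Averaging Eq. (8) over $r$ yields $\liminf_{\mu\to\infty}\bar N(1)/\mu\ge(2T)^{-1}\ln(1+T/4)$. This is the upper bound in Eq. (4), up to an absolute factor.

**Case (ii): a moment bound.** Take any finite $m\ge1+\|R(t)\|_p$, so that $m\ge M(t)$. On the event $A(t)\ge\delta t$, the count $B_k$ is at least the number of band priorities among the first $\lceil\delta t\rceil$ tasks. By (A2) that number is binomial with mean at least $2y$, where $y=\delta t\epsilon_k/2\ge c\,2^km$. Chebyshev's inequality, (A3) and Eq. (12) give
$$\mathbb E\chi_k\le Ct^{-\delta}+\frac{2+M(t)}{y}\le C(t^{-\delta}+2^{-k}).$$
Apply Eq. (11) to $B_k\chi_k$ and Hölder's inequality to $\xi_k\chi_k$. With $\rho=1-1/p$, we obtain
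$$\mathbb E\Gamma_\ell\le Cm\,(2^{-\ell\rho}+n\,t^{-\delta\rho}). \tag{14}$$
Since $n\le1+\log_2(\mu t)$, Eqs. (13) and (14) with $\ell=0$ prove the claim. ∎

**Case (iii): a scaling limit.** For $\theta>0$ define
$$q(\theta)=\sup_{s\le0}[\theta s-Z(s)],\qquad d(\theta)=\sup_{0\le s\le1}[\theta s-Z(s)],\qquad K=\inf_{\theta>0}\max\{q(\theta),d(\theta)\}.$$
Thus $\kappa=\mathbb EK$. We show that $N(t)/b(t)\to K$, first in law and then in mean.

Fatou's lemma gives $\mathbb E\sup_{|s|\le T}|Z(s)|\le CT^H$. By the Borel–Cantelli lemma along $T=2^j$, almost surely $Z(s)=o(|s|)$ as $|s|\to\infty$. Hence $q$ is finite, convex, continuous and nonincreasing on $(0,\infty)$. The function $d$ is continuous and nondecreasing on $[0,\infty)$, and it tends to infinity. So either the two graphs meet, or $q<d$ everywhere. In both cases
$$K=\max\Big\{d(0),\ \sup_{\theta>0}\min\{q(\theta),d(\theta)\}\Big\}. \tag{15}$$

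Put $\epsilon=\theta b(t)/(\lambda t)$ and $x=x_c+\epsilon$. By (A1), (A2) and $b(t)\to\infty$, we have $B_\epsilon(ts)/b(t)\to\theta s$ in probability for each $s>0$. The same holds for $s<0$ by stationarity, and the convergence is locally uniform by monotonicity.

Now $-X_x=B_\epsilon-X$. The process $Z$ has stationary increments and therefore no fixed discontinuity. It follows that
$$\frac D{b(t)}\to d(0),\qquad\frac{D_x(t)}{b(t)}\to d(\theta),\qquad\max_{-Tt\le s\le0}\frac{-X_x(s)}{b(t)}\to\sup_{-T\le s\le0}[\theta s-Z(s)]$$
in law, jointly for finitely many values of $\theta$.

The truncated maximum equals $Q_x/b(t)$ if the $x$-queue is empty at some time in $(-Tt,0]$. Apply Eq. (12) to a window of length $Tt$, with $y=\theta Tb(t)/2$. The probability that the queue does not empty has upper limit at most $CT^{H-1}/\theta$ as $t\to\infty$. This vanishes as $T\to\infty$. Hence $Q_x/b(t)\to q(\theta)$, jointly with the other limits.

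Apply Eq. (8) for all $\theta$ in a finite set $\Theta$. It places $N(t)/b(t)$ between two variables that converge in law to
$$\max\Big\{d(0),\ \max_\Theta\min\{q,d\}\Big\}\qquad\text{and}\qquad\min_\Theta\max\{q,d\}.$$
As $\Theta$ increases to a dense set, both tend to $K$ by Eq. (15). Thus $N(t)/b(t)\to K$ in law.

For the means, use Eq. (13) with $m$ a large constant multiple of $b(t)$. The variable $D/b(t)$ is bounded in $L^p$. For fixed $\ell$, the variable $B_\ell/\mathbb EB_\ell$ is nonnegative, has mean one and tends to $1$ in probability, so it converges in $L^1$. By Eq. (14), $\limsup_t\mathbb E\Gamma_\ell/b(t)\le C2^{-\ell\rho}$. Since $\ell$ is arbitrary, $N(t)/b(t)$ is uniformly integrable along every sequence $t\to\infty$. Therefore $\bar N(t)/b(t)\to\kappa<\infty$.

The $L^p$ bound also gives $\mathbb EZ(1)=0$, so $\kappa\ge\mathbb Ed(0)\ge\frac12\mathbb E|Z(1)|>0$.

Finally we use the monotone density theorem [16]. It states that if $f$ is monotone and $\int_0^tf$ is regularly varying with index $H>0$, then $tf(t)/\int_0^tf\to H$. Applied to Eq. (1), it gives Eq. (5). ∎

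## VI. Traffic independent of the priorities

When the traffic does not react to the priorities, $H$ can be computed from the arrival and slot times alone. Define
$$M_0(t)=\mathbb E\max_{0\le s\le t}[S(s)-(\mu/\lambda)A(s)].$$
We also note that, because $X(s)$ is centered,
$$M(t)\ge\tfrac12\sup_{0\le s\le t}\mathbb E|X(s)|. \tag{16}$$

**Corollary 2.** Assume (A1), (A2) and $\lambda>\mu$, and let the sequence of priorities be independent of the arrival and slot times. Then $M(t)\asymp\sqrt t+M_0(t)$. If $M_0(t)=t^{H_0+o(1)}$, then
$$\alpha=\min\{3/2,\ 2-H_0\}.$$
The exponents that occur in this class are exactly those in $[1,3/2]$. All of them occur with at most one arrival and one slot per time step.

*Proof.* Condition on the arrival and slot times. Then $A_{x_c}-(\mu/\lambda)A$ is a centered binomial walk with success probability $\mu/\lambda\in(0,1)$, observed after $A(s)$ steps. Jensen's inequality gives $M\ge M_0$, and Doob's inequality gives $M\le M_0+\sqrt{\lambda t}$. The conditional law of the integer $X(t)$ has atoms of size $O(A(t)^{-1/2})$, so Eq. (16) gives $M(t)\ge c\sqrt t$ for large $t$.

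This proves the first claim, and Corollary 1 gives the second. Since $c\sqrt t\le\bar N(t)\le\mu t$, any exponent lies in $[1,3/2]$.

For the examples, let each step carry a slot independently with probability $\mu<1/2$. Let a task arrive at step $n$ exactly when $\zeta_n>0$, where $\zeta$ is a stationary standard Gaussian sequence independent of the slots. If $\zeta$ has covariance $\varrho(n)$, the arrivals have covariance $(2\pi)^{-1}\arcsin\varrho(n)$. Independent $\zeta_n$ give $\alpha=3/2$. The next two choices of $\varrho$ are covariances by Pólya's criterion.

First take $\varrho(n)=(1+|n|)^{-\nu}$ with $0<\nu<1$, and put $H=1-\nu/2$. Taqqu's theorem [17] states that $[A(ts)-ts/2]/t^H$ converges in law to a nonzero multiple of fractional Brownian motion of index $H$. The slots and priorities contribute only $O(\sqrt t)$ to $X$. Moreover $\operatorname{Var}A(t)=O(t^{2H})$. This gives (A3) and, by Appendix B, $\|R(t)\|_2=O(t^H)$. Theorem 2(iii) applies, and $\alpha=1+\nu/2$.

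Next take $\varrho(n)=1/\ln(e+|n|)$. Then $\operatorname{Var}A(t)\asymp t^2/\ln t$, so (A1) holds. Since $|A(t)-t/2|\le t$ for $t\ge2$, we have $\mathbb E|A(t)-t/2|\ge ct/\ln t$. By Eq. (16), $H=1$, and hence $\alpha=1$. ∎

As a check, consider the saturated MKK model. There $X$ is a centered random walk. The classical limit theorems give $H=1/(\gamma-1)$ for $2<\gamma<3$ and $H=1/2$ for $\gamma\ge3$. Corollary 1 returns the exponents of Ref. [5].

## VII. Networks of queues

We now let the traffic be produced by other queues. Let $V$ be a countably infinite set of agents with symmetric contact rates $\omega_{vw}=\omega_{wv}\ge0$, where $\omega_{vv}=0$. Assume that the totals $\omega_v=\sum_w\omega_{vw}$ are bounded, and fix an agent $o$ with $\omega_o>0$.

Agent $v$ has speed $r_v$. Each ordered pair $(v,w)$ carries an independent Poisson clock of rate $r_v\omega_{vw}$. If the clock rings while $v$ has tasks, then $v$ executes its top task and $w$ receives a task with a fresh uniform priority. The list lengths $\eta_v$ form a Jackson network [18].

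Fix constants $1<r_-\le r_+<\infty$, and call an agent *ordinary* if $r_-\le r_v\le r_+$. We use the stationary state in which the lengths of the ordinary lists are independent, with $\mathbb P(\eta_v\ge n)=r_v^{-n}$. We study two saturated queues.

*The bottleneck.* Agent $o$ has speed $1$ and never runs out of tasks, and all other agents are ordinary. For $o$ we have $\lambda=\mu=\omega_o$. This is consistent with Sec. III, where every slot is used.

*The observer.* All agents in $V$ are ordinary. An additional agent receives a task with a fresh priority whenever $o$ executes one, so that $\lambda=\omega_o$. It has independent Poisson slots of rate $\mu\le\omega_o$ and sends nothing back.

Let $\pi(s)$ be the probability that the random walk with jump rates $\omega_{vw}$, started at $o$, is at $o$ at time $s$. Put
$$g(t)=\int_0^\infty e^{-s/t}\pi(s)\,ds.$$

**Theorem 3.** Suppose that for some $\beta\in[0,1)$ we have $g(t)/g(s)\le C(t/s)^\beta$ whenever $1\le s\le t$. Then
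$$\mathbb P(W>\tau)\asymp\sqrt{\frac{g(\tau)}{\tau}}\quad\text{(observer)},\qquad\mathbb P(W>\tau)\asymp\frac1{\sqrt{\tau g(\tau)}}\quad\text{(bottleneck)}. \tag{17}$$

The hypothesis holds whenever the walk is transient. It also holds if the network has a spectral dimension $d_s>0$, meaning that $\pi(s)\asymp s^{-d_s/2}$. Then $g(t)$ is of order $t^{1-d_s/2}$, $\ln t$ or $1$, according as $d_s<2$, $d_s=2$ or $d_s>2$. This gives the last three rows of Table I. On a chain the two exponents are $5/4$ and $7/4$.

The corresponding fluctuation exponents $3/4$ and $1/4$ are well known for one-dimensional conservative particle systems [19–22]. We need bounds on general networks, and derive them by the resolvent method of Kipnis and Varadhan [23].

Let $J_v(t)$ be the number of tasks received by $v$ in $(0,t]$ minus the number it executes. Put $\sigma_v=r_v\mathbf 1\{\eta_v>0\}-1$ for ordinary $v$, and $\sigma_o=0$ for the bottleneck. Define
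$$Y(t)=\int_0^t\sigma_o\,ds,\quad b(t)=\sqrt{tg(t)}\qquad\text{(observer)},$$
$$Y(t)=J_o(t),\quad b(t)=\sqrt{t/g(t)}\qquad\text{(bottleneck)}.$$
In both cases let
$$U=\int_0^\infty e^{-s/t}\,dY(s)=\frac1t\int_0^\infty e^{-s/t}Y(s)\,ds.$$

**Lemma 3.** For $t>0$ and $2\le p<\infty$,
$$\|Y(t)\|_p\le Cb(t),\qquad\mathbb EU^2\ge c\,b(t)^2-1. \tag{18}$$
The constants depend only on $p$ and $r_\pm$.

*Proof.* We first reduce to finite $V$. Each agent takes part in clocks of bounded total rate. Tracing rings backward from an agent over a bounded time therefore involves finitely many agents, by comparison with a Yule process. So the infinite system is the almost sure local limit of the systems restricted to increasing finite sets. Stationarity passes to this limit, and so does $g(t)$. The moments in Eq. (18) also converge, because $\sigma_o$ is bounded and $|J_o|$ is dominated by a Poisson count. From now on $V$ is finite.

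Let $e_v$ add one task to the list of an ordinary agent $v$, and put $e_o=0$ for the bottleneck. The geometric law satisfies
$$\mathbb E[(1+\sigma_v)f(\eta)]=\mathbb Ef(\eta+e_v). \tag{19}$$
A task passes from $v$ to $w$ at rate $\omega_{vw}(1+\sigma_v)$. Write $\nabla_{vw}f=f(\eta+e_w)-f(\eta+e_v)$. By Eq. (19) the generator $\mathcal L$ obeys
$$-\mathbb E[f_1\mathcal Lf_2]=\tfrac12\sum_{v,w}\omega_{vw}\mathbb E[\nabla_{vw}f_1\,\nabla_{vw}f_2]. \tag{20}$$
Hence the geometric law is stationary and reversible. The variables $\sigma_v$ of ordinary agents are independent and centered, with variance $r_v-1$.

For $u:V\to\mathbb R$ let $\Delta u(v)=\sum_w\omega_{vw}(u_w-u_v)$, and define
$$\mathcal E(u)=\frac1t\sum_vu_v^2+\frac12\sum_{v,w}\omega_{vw}(u_w-u_v)^2.$$
Let $h\ge0$ solve $(t^{-1}-\Delta)h=\mathbf 1_o$, and write $g=g(t)$. The inner product of $h$ and $u$ associated with $\mathcal E$ is $u_o$. Therefore
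$$\mathcal E(h)=h_o=g,\qquad u_o^2\le g\,\mathcal E(u)\quad\text{for all }u. \tag{21}$$

*Upper bound.* The sum $\sum_vh_vJ_v$ has drift $\sum_v(1+\sigma_v)\Delta h(v)$, and $\sum_v\Delta h(v)=0$. Hence
$$\sum_vh_vJ_v(t)+\int_0^t\sigma_o\,ds=\mathcal M(t)+\frac1t\int_0^t\sum_vh_v\sigma_v\,ds, \tag{22}$$
where $\mathcal M$ is a martingale started at $0$. By Eq. (21), $\sum_vh_v^2\le tg$. Thus the jumps of $\mathcal M$ are at most $\sqrt{tg}$. Its predictable quadratic variation at time $t$ is at most $2r_+tg$.

We use two forms of the Burkholder–Rosenthal inequality [24]. A martingale started at $0$, with jumps at most $a$ and predictable quadratic variation at most $a^2$, has $L^p$ norm at most $C_pa$. Independent centered variables $\zeta_v$ with bounded $L^p$ norms satisfy $\|\sum h_v\zeta_v\|_p\le C(\sum h_v^2)^{1/2}$.

The right side of Eq. (22) therefore has norm at most $C\sqrt{tg}$. So does the sum over ordinary agents on the left, since $J_v(t)=\eta_v(t)-\eta_v(0)$ for them. The remaining term is $Y(t)$ for the observer and $gY(t)$ for the bottleneck. This proves the first bound.

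*Lower bound for the observer.* Stationarity gives
$$\mathbb EU^2=t\,\mathbb E[\sigma_o(t^{-1}-\mathcal L)^{-1}\sigma_o].$$
Let $\Phi=\sum_vh_v(\eta_v-\mathbb E\eta_v)$. Equation (19) gives $\mathbb E[\sigma_o\Phi]=g$. Equation (20) gives $\mathbb E[\Phi(t^{-1}-\mathcal L)\Phi]\le C\mathcal E(h)=Cg$. The Cauchy–Schwarz inequality for the positive operator $t^{-1}-\mathcal L$ yields $g^2\le Cg\,\mathbb EU^2/t$, as required.

*Lower bound for the bottleneck.* Let $F(\eta)=\mathbb E[U\mid\eta(0)=\eta]$, which is a bounded function. The conditional expectation of $U$ given the history up to time $s$ is
$$\int_0^se^{-s'/t}\,dJ_o(s')+e^{-s/t}F(\eta(s)).$$
This is a martingale of finite variation. Summing its squared jumps and using Eq. (19), we obtain
$$\mathbb EU^2=\mathbb EF^2+\frac t2\sum_{v,w}\omega_{vw}\,\mathbb E\big[(\nabla_{vw}F+\mathbf 1_o(w)-\mathbf 1_o(v))^2\big].$$

Put $u_o=1$, and for $v\ne o$ put
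$$u_v=\mathbb E[F(\eta+e_v)-F(\eta)]=\mathbb E[\sigma_vF].$$
By Jensen's inequality, each expectation in the sum is at least $(u_w-u_v)^2$. By Bessel's inequality, $\mathbb EF^2\ge r_+^{-1}\sum_{v\ne o}u_v^2$. With Eq. (21) this gives
$$\mathbb EU^2\ge\frac{t\mathcal E(u)-1}{r_+}\ge\frac{t/g-1}{r_+}.$$
This proves the second bound. ∎

*Proof of Theorem 3.* Put $a=(1-\beta)/2$. Since $g$ is increasing, the hypothesis gives in both cases
$$b(s)\le C(s/t)^ab(t),\qquad b(t)\le Ct^{1-a}\qquad(1\le s\le t). \tag{23}$$

For the bottleneck, $X=Y$ and $A=Y+S$. For the observer, $X-\mu Y$ and $A(s)-\omega_o[s+Y(s)]$ are martingales with unit jumps and bounded jump rates, so their $L^p$ norms up to time $t$ are $O(\sqrt t)$. In both cases Lemma 3 gives, for $t\ge1$,
$$\|X(t)\|_p\le Cb(t),\qquad\|A(t)-\omega_ot\|_2\le Ct^{1-a}.$$
The second bound verifies (A1) and (A3), and (A2) holds by construction. Appendix B with $p>1/a$ gives $\|R(t)\|_p\le Cb(t)$. By Theorem 2(ii), $\bar N(t)\le Cb(t)$.

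Since $Y$ has stationary increments, for every $p\ge1$
$$\|U\|_p\le\frac1t\int_0^\infty e^{-s/t}\lceil s/t\rceil\,ds\ \sup_{0\le s\le t}\|Y(s)\|_p\le2\sup_{0\le s\le t}\|Y(s)\|_p.$$
Thus $\|U\|_4\le Cb(t)$, while $\|U\|_2\ge cb(t)$ for large $t$. Hölder's inequality $\|U\|_2^3\le\|U\|_1\|U\|_4^2$ now gives
$$\sup_{0\le s\le t}\mathbb E|Y(s)|\ge\tfrac12\|U\|_1\ge cb(t).$$

For the bottleneck, Eq. (16) yields $M(t)\ge cb(t)$. For the observer it yields $M(t)\ge cb(t)-C\sqrt t$. It also yields $M(t)\ge c\sqrt t$, because the observer's slots are Poisson and independent of its arrivals. Combining these two bounds gives $M(t)\ge cb(t)$ again.

We conclude that $\bar N\asymp b$. By Eq. (23) there is a constant $T$ with $\bar N(T\tau)\ge2\bar N(\tau)$ for large $\tau$. Hence
$$\frac{\bar N(\tau)}{T\tau}\le\frac{\bar N(T\tau)-\bar N(\tau)}{T\tau}\le\mu\mathbb P(W>\tau)\le\frac{\bar N(\tau)}\tau,$$
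which is Eq. (17). ∎

If $g(t)\asymp t^\beta$, the two exponents are $(3\mp\beta)/2$. The following examples show that every $\beta\in[0,1)$ occurs.

- The cubic lattice has $\beta=0$.
- On $\mathbb Z$ with $\omega_{vw}=|v-w|^{-1-\nu}$ and $1<\nu<2$, Fourier transformation gives $\beta=1-1/\nu$.
- On the half-line with $o=0$, $\omega_{n,n+1}=(n+1)^{-\nu}$ and $\nu\ge0$, we have $\beta=(1+\nu)/(2+\nu)$.

For the last example, Eq. (21) says that $1/g$ is the minimum of $\mathcal E(u)$ subject to $u_o=1$. Take $\ell=\lceil t^{1/(2+\nu)}\rceil$. The harmonic function on $[0,\ell]$ that vanishes from $\ell$ onward has $\mathcal E\le C(\ell/t+\ell^{-1-\nu})$. Any admissible $u$ either stays above $1/2$ on $[0,\ell]$ or drops by $1/2$ there, which gives a lower bound of the same order.

These networks therefore produce every exponent in $(1,2)$, although all their clocks are Poissonian and no task arrives in a batch.

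## VIII. Discussion and Summary

For a saturated queue obeying (A1) and (A2), the truncated mean waiting time is fixed by the fluctuation $M(t)$ of the net input, up to an additive constant and a logarithmic factor. Heavy-tailed batches, long memory and network structure affect $\alpha$ only through $H$. For ergodic input, Appendix A shows that the exponent and the amplitude are unchanged if the agent chooses arbitrarily among a bounded number of top tasks.

The result also clarifies the role of prioritization. The proof of $N(t)\ge D$ applies to any rule that fills every slot with a task above $x_c$. Once an agent does this, the traffic alone forces the lower bound $M(t)$. Serving those tasks in order of priority adds at most the factor in Eq. (4).

In the class of Corollary 2, the two classical exponents are the extreme cases. The value $3/2$ arises when the traffic fluctuates no more than diffusively, and the value $1$ arises exactly when $H=1$. The corollary can be tested without observing any priority, because $M_0$ involves only arrival and execution times. An exponent above $3/2$ in a queue obeying (A1) and (A2) requires either traffic that depends on the priorities or the exact balance $\lambda=\mu$, as at the bottleneck of Sec. VII.

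Our results concern cumulative tails of waiting times. They give no pointwise estimate of a density, and they do not describe interevent times. They do not cover unsaturated queues or infinite arrival rates, such as $\gamma\le2$ in the MKK model. Networks with asymmetric contacts, and networks in which a message keeps its priority when it is forwarded, are also not treated here.

## Appendix A: Comparison with imperfect selection

**Proposition.** Assume (A1) and (A2), with ergodic input. Feed this input to an initially empty list in which each slot executes one of the $L$ highest waiting tasks, chosen in any manner, unless the list is empty. Almost surely, every subsequential limit on $[0,\infty]$ of the histogram of executed waiting times is the law of a variable $W'$ such that
$$|\mu\,\mathbb E\min(W',t)-\bar N(t)|\le L\qquad\text{for all }t.$$
Consequently the conclusions of Corollary 1 and Theorem 2(iii) hold for $W'$ under the same hypotheses.

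*Proof.* Run the highest-priority-first list on the same input, also starting empty. Mark the quantities of the other list by primes. The two lists always have the same length. Moreover
$$Q_x\le Q'_x\le Q_x+L-1$$
at all times. This follows by induction over events, because a slot fails to reduce $Q'_x$ only when $Q'_x\le L-1$.

Consider a window $(r,r+t]$, and measure all quantities from time $r$. If the window contains no slot, then $N'=N=0$. If it contains a wasted slot, then $N'$ and $N$ both equal the list length at time $r$.

Otherwise let $x$ be the lowest priority executed in the window by the unprimed list. Equation (9) and Lemma 1 give
$$N'\le\max\{Q'_x,\ D_x+L-1\}\le N+L-1.$$
For $y$ slightly above $x$ we have $Q_y\ge N-1$, and $D_y\ge N$ by Lemma 1(b). Hence
$$N'\ge\min\{D_y,\ Q'_y-L+1\}\ge N-L.$$
Thus $|N'-N|\le L$ in every window.

A task with waiting time $w$ is counted for a set of $r$ of length $\min(w,t)$. So the integral of $N'$ over $r\in[0,T]$ lies between the sums of $\min(w,t)$ over the tasks executed by times $T$ and $T+t$. The same holds for $N$. Both lists execute $\mu T+o(T)$ tasks by time $T$. Dividing by $T$ proves the inequality.

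Finally, a bounded change in $\bar N$ does not affect the passage from $\bar N$ to the tail in Sec. V. ∎

## Appendix B: A maximal inequality

Let $X$ have stationary increments, with $\|R(2)\|_p<\infty$. Suppose that a positive function $b$ satisfies
$$\|X(s)\|_p\le Cb(s),\qquad b(s)\le C(s/t)^ab(t)\qquad(1\le s\le t)$$
for some $a>1/p$. We show by the usual dyadic argument that $\|R(t)\|_p\le Cb(t)$ for $t\ge1$.

Choose $n$ with $1\le2^{-n}t<2$. Each interval $(0,s]$ with $s\le t$ consists of at most one dyadic block of each length $2^{-k}t$, $0\le k\le n$, followed by an initial part of a shortest block. The maximum of $2^k$ identically distributed nonnegative variables has $L^p$ norm at most $2^{k/p}$ times the norm of one of them. Hence
$$\|R(t)\|_p\le C\sum_{k=0}^n2^{k/p}b(2^{-k}t)+2^{n/p}\|R(2)\|_p.$$
The sum is at most $Cb(t)\sum_k2^{-k(a-1/p)}$, and $2^{n/p}\le t^a\le Cb(t)$. This proves the claim.
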